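# On spanning tree segmentation and the coloring of 2-colorable hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

In the minimum spanning tree segmentation problem there are $n$ customers, each with its own edge costs on a common graph. We choose $k$ spanning trees, and every customer pays for the one it finds cheapest. Alon and Sudakov showed that for $k=2$ the total cost cannot be approximated within any finite factor, unless P=NP. On their instances, giving the algorithm extra trees amounts to coloring a 2-colorable hypergraph with extra colors. This coloring problem was known to be NP-hard for $(\log n)^{c}$ colors, for some $c>0$, and quasi-NP-hard for $2^{(\log n)^{1/10-o(1)}}$ colors.

We prove that for every $\epsilon>0$ there is a constant $r=O(1/\epsilon^2)$ such that it is NP-hard to color a 2-colorable $r$-uniform hypergraph on $n$ vertices with $2^{(\log n)^{1-\epsilon}}$ colors.

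For slowly growing $r$ we determine the threshold. Suppose there are at most $N$ vertices and $N$ edges, and $C(\log\log N)^4\le r\le(\log N)/C$, where $C$ depends only on $\epsilon$. Then $N^{(1+\epsilon)/r}$ colors can be achieved in polynomial time, while achieving $N^{(1-\epsilon)/r}$ colors is NP-hard even for 2-colorable inputs.

It follows that, unless P=NP, no polynomial time algorithm using $2^{(\log n)^{1-\epsilon}}$ spanning trees comes within a finite factor of the best two.

## 1 Introduction

In a segmentation problem, as defined by Kleinberg, Papadimitriou and Raghavan [19], a company offers a few policies and each customer takes the one that suits it best. Alon and Sudakov [5] gave an approximation scheme for one such problem with a fixed number of policies. They also showed that the following problem has no finite approximation ratio, even for $k=2$, unless P=NP.

THE MINIMUM SPANNING TREE SEGMENTATION PROBLEM: The input is a connected graph and $n$ non-negative cost functions $f_1,\dots,f_n$ on its edges. The goal is to choose spanning trees $T_1,\dots,T_k$ minimizing
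$$\sum_{i=1}^n\min_{1\le j\le k} f_i(T_j),$$
where $f_i(T)$ is the total cost of the edges of $T$ under $f_i$.

A company that cannot find the best two policies may still hope to match them by offering more. How many more are needed? For the instances of [5], which are paths with parallel edges, this is exactly the following classical question.

THE HYPERGRAPH COLORING PROBLEM: The input is an $r$-uniform hypergraph on $n$ vertices that is promised to be 2-colorable. The goal is to color its vertices with as few colors as possible, leaving no edge monochromatic.

For fixed $r$, about $n^{1-1/r}$ colors can be achieved in polynomial time [4], [10]. The known lower bounds are far smaller. Lovász [21] proved that finding a 2-coloring is NP-hard. This was extended to any constant number of colors by Guruswami, Håstad and Sudan [15] for $r=4$, and by Dinur, Regev and Smyth [13] for $r=3$. The strongest NP-hardness result we know of, for any fixed $r$, is that of Bhangale [8], which rules out $(\log n)^c$ colors for some $c>0$ and $r=4$.

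More is known if the reduction may take quasi-polynomial time. After the first super-polylogarithmic bound [14], Khot and Saket [18] reached $2^{(\log n)^{c}}$ colors with $c$ about $1/20$ and $r=12$. Varma [25] lowered $r$ to 8, and Huang [17] raised the exponent to $1/10-o(1)$. A polylogarithmic bound for $r=3$ was obtained recently in [9].

We prove two results, both by deterministic polynomial time reductions.

* For every $\epsilon>0$ there is a constant $r=O(1/\epsilon^2)$ for which coloring with $2^{(\log n)^{1-\epsilon}}$ colors is NP-hard (Theorem 2.7).
* For hypergraphs with at most $N$ vertices and $N$ edges, and $C(\log\log N)^4\le r\le(\log N)/C$ with $C=C(\epsilon)$, coloring with $N^{(1-\epsilon)/r}$ colors is NP-hard (Theorem 2.8).

The second result is sharp. A random coloring achieves $N^{(1+\epsilon)/r}$ colors without using the promise at all. At the lower end of the range, the result rules out $N^{\Omega(1/(\log\log N)^4)}$ colors. In both results it is hard even to find one independent set of the corresponding density. Our uniformity is larger than in the papers above, and we do not improve their bounds for small $r$.

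We start from a constraint system of constant arity with polylogarithmic alphabet and small soundness error, rather than from Label Cover. The aim is to show that a very sparse independent set still restricts most variables to short lists of values, and that a few of its vertices witness each restriction. There are three steps.

1. Variables are grouped into blocks by expander walks, as in [1], [3]. Even a tiny fraction of the blocks then covers most variables.
2. Each block is encoded by a Reed–Muller code concatenated with the Hadamard code, as in [24]. Interpolation along a line [7] lets a few vertices speak about any one variable of the block. Two nearly antipodal vectors in a dense family then restrict a hash value of that variable. Such pairs were used for hypergraph coloring by Bhangale [8].
3. A few hash values together restrict the variable itself.

These ingredients are known separately. The point of combining them is that the long code is applied only to a short hash value of a single variable, while the size of a block can grow almost logarithmically.

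Section 2 proves the coloring results, Section 3 applies them to spanning trees, and Section 4 lists some remarks and open questions. Logarithms are to base 2. The *density* of a subset is the fraction of the ambient set that it occupies. A set of vertices is *independent* if it contains no edge.

## 2 The hypergraph coloring problem

We reduce from the satisfiability of 3-CNF formulas. Throughout, $\nu$ is the size of the formula and is assumed to be sufficiently large, and $L=\log\nu$.

### 2.1 Tools

Raz and Safra [23] and Arora and Sudan [6] constructed probabilistically checkable proofs with perfect completeness, logarithmic randomness and a constant number $q$ of queries. For some $\beta>0$, the soundness error can be prescribed to be any value down to $2^{-L^\beta}$. The alphabet size is polynomial in the inverse of the error, and $q$ does not depend on the error. See also [11] and [12, Section 1]. We need only the error $L^{-(q+1)}$.

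**Theorem 2.1 ([23], [6], [11])** *There are absolute positive integers $q,a$ and a polynomial time algorithm that converts a 3-CNF formula into a nonempty list of constraints with the following properties. Each constraint is a condition on $q$ variables, which take values in an alphabet $\Sigma$ of size at most $L^a$. If the formula is satisfiable, then some assignment satisfies all the constraints. Otherwise, no assignment satisfies more than a fraction $L^{-(q+1)}$ of them.*

We also use the hitting property of expander walks.

**Theorem 2.2 ([1], [3]; see [16, Theorem 3.6])** *Consider a regular graph whose normalized adjacency matrix has all nontrivial eigenvalues at most $\alpha$ in absolute value. If a set of vertices has density $\mu$, then at most a fraction $(\mu+\alpha)^{t-1}$ of the walks with $t$ vertices stay inside it.*

For fixed $\alpha>0$, such graphs can be built in polynomial time on any given number of vertices, with degree bounded in terms of $\alpha$ alone and with loops allowed (see, e.g., [2]).

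The next lemma is a weak form of a theorem of Kleitman [20].

**Lemma 2.3** *If $\Psi\subseteq\{0,1\}^D$ has density at least $2^{-\lambda}$, then there are $\psi,\psi'\in\Psi$ that agree in at most $\sqrt{2\lambda D}$ coordinates.*

**Proof.** Let $g(x)$ be the Hamming distance from $x$ to $\Psi$, and let $\bar g$ be its mean over the cube. By the bounded differences inequality [22], each of the events $g\le\bar g-u$ and $g\ge\bar g+u$ has probability at most $\exp(-2u^2/D)$, for $u\ge0$.

Since $g$ vanishes on $\Psi$, we get $\bar g\le\sqrt{\lambda D/2}$. The antipodes of the members of $\Psi$ also form a set of density at least $2^{-\lambda}$. Hence one of them has $g\le\bar g+\sqrt{\lambda D/2}\le\sqrt{2\lambda D}$. The distance from the antipode of $\psi'$ to $\psi$ is the number of coordinates in which $\psi$ and $\psi'$ agree. □

Call a family $\mathcal H$ of functions $\Sigma\to[D]=\{1,\dots,D\}$ *universal* if any two distinct elements of $\Sigma$ collide under at most a fraction $1/D$ of its members. The following is a variant of the Johnson bound.

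**Lemma 2.4** *Let $\mathcal H$ be universal, and let $\mathcal H'\subseteq\mathcal H$ have density at least $1/2$. For each $h\in\mathcal H'$ let $S_h\subseteq[D]$ have size at most $D/(4w^2)$. If $w^j\ge|\Sigma|$, then there are $h_1,\dots,h_j\in\mathcal H'$ such that at most $D$ elements $\sigma\in\Sigma$ satisfy $h_i(\sigma)\in S_{h_i}$ for all $i$.*

**Proof.** Call $\sigma$ *heavy* if $h(\sigma)\in S_h$ for more than a fraction $1/w$ of the functions $h\in\mathcal H'$. Suppose that $X$ is a set of $D$ heavy elements.

Let $p_h$ be the number of ordered pairs $(\sigma,\sigma')\in X^2$ with $h(\sigma)=h(\sigma')$. By universality the average of $p_h$ over $\mathcal H$ is less than $2D$, so its average over $\mathcal H'$ is less than $4D$. By Cauchy–Schwarz, at most $\sqrt{|S_h|\,p_h}$ elements of $X$ are mapped by $h$ into $S_h$. Averaging over $\mathcal H'$ and using concavity gives
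$$\frac Dw<\sqrt{\frac{D}{4w^2}\cdot4D}=\frac Dw,$$
which is absurd. So there are at most $D-1$ heavy elements.

Now choose $h_1,\dots,h_j$ independently and uniformly from $\mathcal H'$. The expected number of non-heavy elements satisfying all $j$ conditions is at most $|\Sigma|w^{-j}\le1$. Some choice therefore leaves at most $D$ elements in total. □

### 2.2 The construction via random walks

Fix the constraint system of Theorem 2.1. The construction has two positive integer parameters $s$ and $\ell$. Put
$$w=\lceil L^{1/s}\rceil,\qquad m=sw,\qquad t=8q(\ell+1)+1,$$
$$\lambda=(s+1)(\ell+2),\qquad r=2aq\,s(s+1).$$
Let $D$ be the least power of 2 that is at least $32\lambda w^4$. We assume that
$$t\le L\quad\text{and}\quad D\le L.\tag{1}$$
Note that $w\ge L^{1/s}\ge(\ln L)/s$. Thus $\log L=O(sw)$, and $D$ tends to infinity with $\nu$. Implicit constants in this subsection are absolute.

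**Hash functions.** Regard $\Sigma$ as a subset of the smallest field of characteristic 2 that has at least $\max(|\Sigma|,D)$ elements. For each element $\gamma$ of this field, map $\sigma$ to the first $\log D$ bits of $\gamma\sigma$ in a fixed basis. This gives a universal family $\mathcal H$ of at most $2L^a$ functions $\Sigma\to[D]$.

**Blocks.** An *occurrence* is a constraint together with one of its $q$ positions. For an assignment $A$ and an occurrence $o$, write $A(o)$ for the value of the variable in that position. A *site* is a pair $(o,h)$, where $o$ is an occurrence and $h\in\mathcal H$.

On the set of sites build a $\Delta$-regular graph as in Theorem 2.2, with $\alpha=1/(8q)$ and $\Delta=O(1)$. A *block* is a walk with $t$ vertices in this graph.

**Encoding a block.** Let $\mathbb F$ be the field with $2^D$ elements, with a basis $b_1,\dots,b_D$ over $\mathbb F_2$ and trace $\mathrm{Tr}:\mathbb F\to\mathbb F_2$. Since the trace form is nondegenerate, the map
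$$\psi\mapsto\big(\mathrm{Tr}(\psi b_1),\dots,\mathrm{Tr}(\psi b_D)\big)\tag{2}$$
is a bijection from $\mathbb F$ to $\{0,1\}^D$.

Split $m$ indeterminates into $s$ groups of size $w$. There are $w^s\ge L\ge t$ monomials that take one indeterminate from each group. Fix $t$ of them, $M_1,\dots,M_t$. Let $z_i\in\mathbb F^m$ have ones at the indeterminates of $M_i$ and zeros elsewhere. Then $M_j(z_i)$ equals 1 if $i=j$ and equals 0 otherwise.

For an assignment $A$ and a block $B=((o_1,h_1),\dots,(o_t,h_t))$, define
$$P_{A,B}=\sum_{i=1}^t b_{h_i(A(o_i))}\,M_i .$$
This is a polynomial over $\mathbb F$ of degree at most $s$, and
$$P_{A,B}(z_i)=b_{h_i(A(o_i))}.\tag{3}$$

**The hypergraph.** The vertex set $V$ consists of all triples $(B,y,\phi)$, where $B$ is a block, $y\in\mathbb F^m$ and $\phi\in\mathbb F$. We call these triples the vertices of the block $B$. Every assignment $A$, satisfying or not, defines a 2-coloring
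$$\chi_A(B,y,\phi)=\mathrm{Tr}\big(\phi\,P_{A,B}(y)\big).$$
For an occurrence $o$, let $V(o)$ be the set of vertices whose block contains a site of the form $(o,h)$.

A set $e$ of $r$ vertices is an edge of our hypergraph $H$ if both of the following hold.

(i) There are occurrences $o_1,\dots,o_q$ such that $e\subseteq V(o_1)\cup\dots\cup V(o_q)$.

(ii) There is a constraint $\Gamma$ such that $\chi_A$ is non-constant on $e$ for every assignment $A$ satisfying $\Gamma$.

If the formula is satisfiable, take an assignment $A$ satisfying all the constraints. By (ii), $\chi_A$ is a proper 2-coloring of $H$.

Condition (i) serves only to keep the number of edges small. At most $t\Delta^{t-1}$ blocks pass through a given site, and $D=O(\ell sw^4)$. Hence
$$|V(o)|\le|\mathcal H|\,t\,\Delta^{t-1}\,2^{D(m+1)}=2^{O(\ell s^2w^5)}.$$
There are $\nu^{O(1)}$ choices of $q$ occurrences, and $r=O(s^2)$. So the number of sets satisfying (i) is at most $\nu^{O(1)}2^{O(\ell s^4w^5)}$, and they can be listed in that time.

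For a given $e$ and $\Gamma$, condition (ii) involves at most $rt+q$ variables. It can be checked by trying all their $|\Sigma|^{rt+q}=2^{O(\ell s^3w)}$ joint values. Therefore $H$ can be constructed in time
$$\big(\nu\,2^{\ell s^4w^5}\big)^{c_0}\tag{4}$$
for an absolute constant $c_0\ge1$. The same expression bounds its numbers of vertices and edges.

### 2.3 Large sets contain edges

Put $\delta=2^{-\ell}$, and let $I\subseteq V$ have density at least $\delta$. Call a block *rich* if at least a fraction $\delta/2$ of its vertices lie in $I$. All blocks have the same number of vertices, so at least a fraction $\delta/2$ of the blocks are rich.

The key step is that a few vertices of $I$ restrict any prescribed site of a rich block.

**Lemma 2.5** *Let $(o,h)$ be a site of a rich block $B$. There is a set $F\subseteq I$ of at most $2(s+1)$ vertices of $B$, and a set $S\subseteq[D]$ of size at most $D/(4w^2)$, with the following property. For every assignment $A$, if $\chi_A$ is constant on $F$, then $h(A(o))\in S$.*

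**Proof.** Let $(o,h)$ be the $i$-th site of $B$. For $y\in\mathbb F^m$ put
$$\Phi_y=\{\phi\in\mathbb F:(B,y,\phi)\in I\}.$$
Let $Y$ be the set of points $y$ for which $\Phi_y$ has density at least $\delta/4$. Since $B$ is rich, $Y$ has density at least $\delta/4$.

The lines through $z_i$ partition $\mathbb F^m\setminus\{z_i\}$ into sets of size $|\mathbb F|-1$. So on one of these lines the number of points of $Y\setminus\{z_i\}$ is at least
$$\frac{(|Y|-1)(|\mathbb F|-1)}{|\mathbb F|^m-1}\ \ge\ \frac{\delta|\mathbb F|}{16}\ =\ 2^{D-\ell-4}\ \ge\ s+1 .$$
Choose distinct points $y_0,\dots,y_s\in Y$ on this line. By Lagrange interpolation there are $\mu_0,\dots,\mu_s\in\mathbb F$ such that
$$P(z_i)=\sum_{j=0}^s\mu_jP(y_j)\tag{5}$$
for every polynomial $P$ of degree at most $s$.

Choose $\xi_0,\dots,\xi_s\in\mathbb F$ independently and uniformly, and let
$$\Psi=\{\psi\in\mathbb F:\ \mu_j\psi+\xi_j\in\Phi_{y_j}\text{ for all }j\}.$$
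Each $\psi$ belongs to $\Psi$ with probability at least $(\delta/4)^{s+1}=2^{-\lambda}$. Fix the $\xi_j$ so that $\Psi$ has density at least $2^{-\lambda}$.

Apply Lemma 2.3 to the image of $\Psi$ under (2). We obtain $\psi,\psi'\in\Psi$ for which the set
$$S=\{k\in[D]:\ \mathrm{Tr}(\psi b_k)=\mathrm{Tr}(\psi'b_k)\}$$
has size at most $\sqrt{2\lambda D}$. This is at most $D/(4w^2)$, because $D\ge32\lambda w^4$. Let $F$ consist of the vertices
$$(B,\,y_j,\,\mu_j\psi+\xi_j)\quad\text{and}\quad(B,\,y_j,\,\mu_j\psi'+\xi_j),\qquad0\le j\le s.$$
All of them lie in $I$.

Suppose that $\chi_A$ is constant on $F$. Adding the colors of the two vertices with index $j$ gives
$$\mathrm{Tr}\big((\psi+\psi')\,\mu_j\,P_{A,B}(y_j)\big)=0.$$
Sum over $j$ and use (5) and (3). The result is $\mathrm{Tr}\big((\psi+\psi')\,b_{h(A(o))}\big)=0$, which says that $h(A(o))\in S$. □

Now assume that the formula is unsatisfiable. We show that $I$ contains an edge.

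Let $W$ be the set of sites that lie in at least one rich block. If $W$ had density at most $1-1/(4q)$, then by Theorem 2.2 the fraction of rich blocks would be at most
$$\Big(1-\frac1{8q}\Big)^{t-1}\le\exp(-\ell-1)<\frac\delta2 .$$
Hence $W$ has density greater than $1-1/(4q)$.

Call an occurrence $o$ *good* if $(o,h)\in W$ for at least half of the functions $h\in\mathcal H$. At most a fraction $1/(2q)$ of the occurrences are not good. Call a constraint *good* if all its $q$ occurrences are good. Then at least half of the constraints are good.

For each variable $x$ that has a good occurrence, fix one such occurrence $o(x)$. For every $h$ with $(o(x),h)\in W$, apply Lemma 2.5 to a rich block containing this site. This gives sets $F_h\subseteq I\cap V(o(x))$ and $S_h\subseteq[D]$.

Since $w^{as}\ge L^a\ge|\Sigma|$, Lemma 2.4 applies with $j=as$. Let $F_x$ be the union of the sets $F_h$ over the $as$ functions that it provides. Let $\Lambda_x$ be the set of those $\sigma\in\Sigma$ that satisfy $h(\sigma)\in S_h$ for all of these functions. Then
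$$F_x\subseteq I\cap V(o(x)),\qquad|F_x|\le2as(s+1),\qquad|\Lambda_x|\le D\le L,$$
and for every assignment $A$,
$$\chi_A\text{ is constant on }F_x\ \Longrightarrow\ A(x)\in\Lambda_x.\tag{6}$$

We claim that some good constraint cannot be satisfied by giving each of its variables $x$ a value from $\Lambda_x$. Suppose not. Choose the value of each $x$ independently and uniformly from $\Lambda_x$, or arbitrarily if this list is empty or undefined. Every good constraint is then satisfied with probability at least $L^{-q}$. The expected fraction of satisfied constraints is at least $L^{-q}/2>L^{-(q+1)}$, contrary to Theorem 2.1.

Let $\Gamma$ be a constraint given by the claim, and let $F$ be the union of the sets $F_x$ over its variables. Then $|F|\le r$. By (6), $\chi_A$ is non-constant on $F$ for every $A$ satisfying $\Gamma$.

Take a variable $x$ of $\Gamma$. The set $V(o(x))$ contains all the vertices of some rich block, and hence at least $2^{D(m+1)-\ell-1}\ge2^{sD}\ge r$ vertices of $I$. Use them to enlarge $F$ to exactly $r$ vertices. The resulting subset of $I$ satisfies (i) and (ii), so it is an edge. We have proved the following.

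**Proposition 2.6** *Let $s$ and $\ell$ satisfy (1). The hypergraph $H$ is $2aq\,s(s+1)$-uniform and can be constructed in time (4). If the formula is satisfiable, then $H$ is 2-colorable. Otherwise every independent set of $H$ has density less than $2^{-\ell}$.*

### 2.4 The choice of parameters

Keeping $s$ fixed gives the result for constant uniformity.

**Theorem 2.7** *For every $0<\epsilon<1$ there is an integer $r=O(1/\epsilon^2)$ such that, given an $r$-uniform hypergraph on $n$ vertices, it is NP-hard to distinguish between the following two cases:*

* *the hypergraph is 2-colorable;*
* *every independent set has fewer than $n/2^{(\log n)^{1-\epsilon}}$ vertices.*

*In particular, coloring a 2-colorable $r$-uniform hypergraph with $2^{(\log n)^{1-\epsilon}}$ colors is NP-hard.*

**Proof.** Take $s=\lceil6/\epsilon\rceil$ and $\ell=\lfloor L/w^5\rfloor$, so that $\ell=\Theta(L^{1-5/s})$. With constants now depending on $\epsilon$, both $t$ and $D$ are $O(L/w)=o(L)$. Thus (1) holds.

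The time bound (4) is at most $\nu^{c_0(1+s^4)}$, which is polynomial. In particular $\log n=O(L)$. Since $5/s<\epsilon$, we have $\ell\ge(\log n)^{1-\epsilon}$ for large $\nu$. Now apply Proposition 2.6. □

Letting $s$ grow gives a sharp threshold.

**Theorem 2.8** *For every $0<\epsilon<1$ there is a constant $C$ with the following property. Let $r=r(N)$ be an integer function, computable in time polynomial in $N$, such that for all large $N$*
$$C(\log\log N)^4\le r\le\frac{\log N}{C}.$$
*Consider inputs consisting of a large integer $N$, written in unary, and an $r$-uniform hypergraph with at most $N$ vertices and at most $N$ edges.*

*(a) Every such hypergraph can be colored with at most $N^{(1+\epsilon)/r}$ colors in polynomial time.*

*(b) It is NP-hard to distinguish the 2-colorable hypergraphs from those in which every independent set has density less than $N^{-(1-\epsilon)/r}$. In particular, coloring the former with $N^{(1-\epsilon)/r}$ colors is NP-hard.*

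**Proof.** Let $C=\lceil132c_0/\epsilon\rceil$.

Part (a) is the standard random coloring argument. With $k=\lfloor N^{1/(r-1)}\rfloor+1$ random colors, the expected number of monochromatic edges is at most $Nk^{1-r}<1$. The method of conditional expectations therefore finds a proper coloring. For large $N$,
$$\log k\le1+\frac{\log N}{r-1}\le\Big(\frac1C+1+\frac1{r-1}\Big)\frac{\log N}{r}\le(1+\epsilon)\frac{\log N}r .$$

For (b), put
$$N=\nu^C,\qquad s=\lceil\log L\rceil,\qquad\ell=\Big\lceil(1-\epsilon)\frac{\log N}{r}\Big\rceil,$$
where $r=r(N)$. Then $w=2$, $s\le\log\log N$ and $r\le L$. Since $(\log N)/r\ge C\ge1/\epsilon$, we also have $\ell\le(\log N)/r$. Consequently
$$\ell s^4\le\frac{\log N}C=L .$$
So $t$ and $D$ are $O(L/s^3)$, and (1) holds.

Let $H$ be the hypergraph of Proposition 2.6. Its uniformity, which we now call $r_0$, is $O(s^2)$, so $r_0\le r$. By (4), its construction time and its numbers of vertices and edges are at most $\nu^{33c_0}\le N^{\epsilon/4}$.

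It remains to enlarge the edges to size $r$ without creating too many. Put $g=r2^\ell$. We have $|V|\ge2^D\ge2^{\ell+s}\ge g$, so $V$ can be partitioned into groups whose sizes lie between $g$ and $2g$. Define $H'$ on the same vertex set. Its edges are all sets $e\cup T$, where $e$ is an edge of $H$ and $T$ is a set of $r-r_0$ vertices that lies in one group and is disjoint from $e$.

A group has at most $(6g/r)^r$ subsets of size at most $r$. Also $\ell r\le(1-\epsilon)\log N+r$. Hence the number of edges of $H'$ is at most
$$N^{\epsilon/2}\,(6\cdot2^\ell)^r\le N^{\epsilon/2}\,N^{1-\epsilon}\,12^r\le N,$$
where the last step uses $12^r\le N^{4/C}\le N^{\epsilon/2}$. They can be listed in polynomial time.

A proper 2-coloring of $H$ is also one of $H'$. If the formula is unsatisfiable, then a set $I$ of density at least $2^{-\ell}$ contains an edge $e$ of $H$. It also has at least $2^{-\ell}g=r$ vertices in some group, and at least $r-r_0$ of these lie outside $e$. So $I$ contains an edge of $H'$. Since $2^{-\ell}\le N^{-(1-\epsilon)/r}$, this proves (b). □

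## 3 The Minimum Spanning Tree segmentation problem

We use the reduction of Alon and Sudakov [5], now with an arbitrary number of trees.

Let $H$ be an $r$-uniform hypergraph. Form a path with one step for each edge $e$ of $H$, and let that step consist of $r$ parallel edges labeled by the vertices of $e$. The customers are the vertices of $H$. Customer $u$ assigns cost 1 to the edges labeled $u$, and cost 0 to all others.

A spanning tree selects one label from each edge of $H$. The customers for whom it costs nothing are exactly those whose labels are never selected, and they form an independent set. Conversely, given an independent set, we can select a label outside it at every step. This gives a tree that costs nothing for all its members.

Thus $j$ trees of total cost zero exist if and only if $H$ is $j$-colorable. If $H$ is 2-colorable, then the optimum is zero for every $k\ge2$, and any solution within a finite factor of it has cost zero as well. Theorems 2.7 and 2.8 now give the following.

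**Theorem 3.1** *Assume that P $\ne$ NP, and fix $k\ge2$ and $0<\epsilon<1$. In neither of the following settings is there a polynomial time algorithm that always finds a family of spanning trees whose total cost is within a finite factor of the optimum for $k$ trees. This holds even if all edge costs are 0 or 1.*

*(a) There are $n$ customers, the graph is a path with $r$ parallel edges at every step, where $r=O(1/\epsilon^2)$ is the constant of Theorem 2.7, and the algorithm may use $2^{(\log n)^{1-\epsilon}}$ trees.*

*(b) There are at most $N$ customers, the graph is a path with at most $N$ steps and $r(N)$ parallel edges at every step, where $N$ and $r(N)$ are as in Theorem 2.8, and the algorithm may use $N^{(1-\epsilon)/r(N)}$ trees.*

## 4 Concluding remarks

Parallel edges are not essential in Theorem 3.1. Subdivide each edge once, make one half free for every customer, and give the other half the original costs. Every spanning tree still uses a labeled edge at each step, and one labeled edge per step suffices. So part (a) also holds for simple series-parallel graphs of maximum degree $2r$.

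The *covering number* of [15] is the least number of 2-colorings needed so that every edge is non-monochromatic in at least one of them. It is the logarithm of the chromatic number, rounded up, and so it never exceeds $\lceil\log n\rceil$. By Theorem 2.7, for a suitable constant uniformity it is NP-hard to distinguish covering number 1 from covering number greater than $(\log n)^{1-\epsilon}$. The exponent here cannot be increased beyond 1.

We have not shown that $n^{c}$ colors are hard to achieve for some fixed $r$ and $c>0$. For fixed $s$, our construction loses a small power of $\log n$ in two places. The polynomial $P_{A,B}$ needs about $\ell^{1/s}$ indeterminates to hold a block. Also, $D$ must exceed $\ell$ by a small power of $L$ for a bounded number of hash functions to suffice. Removing both losses would give polynomial hardness. It also remains open whether Theorem 2.7 holds with one uniformity for all $\epsilon$, and in particular for $r=3$ or $r=4$.

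## References

[1] M. Ajtai, J. Komlós and E. Szemerédi, Deterministic simulation in LOGSPACE, *Proc. 19th ACM STOC* (1987), 132–140.

[2] N. Alon, Explicit expanders of every degree and size, *Combinatorica* 41 (2021), 447–463.

[3] N. Alon, U. Feige, A. Wigderson and D. Zuckerman, Derandomized graph products, *Computational Complexity* 5 (1995), 60–75.

[4] N. Alon, P. Kelsen, S. Mahajan and H. Ramesh, Approximate hypergraph coloring, *Nordic J. Computing* 3 (1996), 425–439.

[5] N. Alon and B. Sudakov, On two segmentation problems, *J. Algorithms* 33 (1999), 173–184.

[6] S. Arora and M. Sudan, Improved low-degree testing and its applications, *Combinatorica* 23 (2003), 365–426.

[7] D. Beaver and J. Feigenbaum, Hiding instances in multioracle queries, *Proc. 7th STACS* (1990), 37–48.

[8] A. Bhangale, NP-hardness of coloring 2-colorable hypergraph with poly-logarithmically many colors, *Proc. 45th ICALP* (2018), 15:1–15:11.

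[9] A. Bhangale, Krishna Priya KM and S. Rubin-Toles, Hardness of coloring 2-colorable 3-uniform hypergraphs with $\log^{\Omega(1)}n$ colors, arXiv:2610.37869 (2026).

[10] H. Chen and A. Frieze, Coloring bipartite hypergraphs, *Proc. 5th IPCO* (1996), 345–358.

[11] I. Dinur, E. Fischer, G. Kindler, R. Raz and S. Safra, PCP characterizations of NP: toward a polynomially-small error-probability, *Computational Complexity* 20 (2011), 413–504.

[12] I. Dinur, P. Harsha and G. Kindler, Polynomially low error PCPs with polyloglog $n$ queries via modular composition, *Proc. 47th ACM STOC* (2015); arXiv:1505.06362.

[13] I. Dinur, O. Regev and C. Smyth, The hardness of 3-uniform hypergraph coloring, *Combinatorica* 25 (2005), 519–535.

[14] V. Guruswami, P. Harsha, J. Håstad, S. Srinivasan and G. Varma, Super-polylogarithmic hypergraph coloring hardness via low-degree long codes, *SIAM J. Computing* 46 (2017), 132–159.

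[15] V. Guruswami, J. Håstad and M. Sudan, Hardness of approximate hypergraph coloring, *SIAM J. Computing* 31 (2002), 1663–1686.

[16] S. Hoory, N. Linial and A. Wigderson, Expander graphs and their applications, *Bull. Amer. Math. Soc.* 43 (2006), 439–561.

[17] S. Huang, $2^{(\log N)^{1/10-o(1)}}$ hardness for hypergraph coloring, arXiv:1504.03923 (2015).

[18] S. Khot and R. Saket, Hardness of coloring 2-colorable 12-uniform hypergraphs with $2^{(\log n)^{\Omega(1)}}$ colors, *SIAM J. Computing* 46 (2017), 235–271.

[19] J. Kleinberg, C. Papadimitriou and P. Raghavan, Segmentation problems, *Proc. 30th ACM STOC* (1998), 473–482.

[20] D. J. Kleitman, On a combinatorial conjecture of Erdős, *J. Combinatorial Theory* 1 (1966), 209–214.

[21] L. Lovász, Coverings and colorings of hypergraphs, *Proc. 4th S.E. Conf. on Combinatorics, Graph Theory and Computing* (1973), 3–12.

[22] C. McDiarmid, On the method of bounded differences, in *Surveys in Combinatorics*, Cambridge University Press (1989), 148–188.

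[23] R. Raz and S. Safra, A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP, *Proc. 29th ACM STOC* (1997), 475–484.

[24] M. Sudan, L. Trevisan and S. Vadhan, Pseudorandom generators without the XOR lemma, *J. Computer and System Sciences* 62 (2001), 236–266.

[25] G. Varma, Reducing uniformity in Khot–Saket hypergraph coloring hardness reductions, *Chicago J. Theoretical Computer Science* (2015).
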